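\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{proposition}{\bf Proposition}

\begin{document}
\title{A One-Line Proof of an Acceptance Rate Bound for the
Bivariate Exponential Conditionals Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu [Efficient simulation of a bivariate exponential conditionals distribution,
arXiv:0909.4129] proposed a rejection algorithm with a cut point $c>0$, and
showed that its acceptance rate is at least $(e^c+c^{-1})^{-1}$ for every value
$\delta>0$ of the dependence parameter.  This note derives that bound in one
line from the monotonicity of the marginal density.  A separate argument proves
that, with $c=0.7$, the rate exceeds 70\% for all $\delta>0$, as Yu observed
numerically.

{\bf Keywords:} Acceptance rate; bivariate exponential conditionals; monotone
density; rejection algorithm.
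\end{abstract}

\section{Introduction}
The bivariate exponential conditionals (BEC) distribution of Arnold and Strauss
(1988) has density proportional to
\begin{equation}
f(x,y)=e^{-(\beta x+\gamma y+\delta\beta\gamma xy)},\quad x>0,\quad y>0,
\label{dens}
\end{equation}
where $\beta,\gamma>0$ set the scales and $\delta\geq 0$ governs the dependence.
When $\delta=0$ the coordinates are independent exponentials, so we assume
$\delta>0$ throughout.

Arnold and Strauss (1988) simulate from (\ref{dens}) by rejection from
independent exponentials, which becomes arbitrarily slow as $\delta$ grows.
Yu (2009) overcomes this with an envelope for the marginal density of $X$ that
has two pieces, separated at a point $c>0$.  His Proposition~1 bounds the
acceptance rate below by $(e^c+c^{-1})^{-1}$, uniformly in $\delta$.  Its proof,
the only one we know of, has four steps.  It bounds the rate in terms of the
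masses of the two pieces, writes the ratio of these masses in closed form,
estimates the ratio by $(1+x)\log(1+x)\geq x$, and substitutes the estimate
back into the first bound.

We keep the idea of the first step, namely that $e^x\leq e^c$ on $(0,c)$, and
replace the other three by one observation: the mass of the tail of the envelope
equals the height of the target at $c$.  The height of a decreasing function at
$c$ is at most its average over $(0,c)$, a familiar fact in random variate
generation (Devroye, 1986, Chapter VII), and the bound follows.

Section 2 recalls the algorithm and gives this proof.  Yu also reports a rate of
at least 70\% for $c=0.7$.  That figure rests on numerical evaluation, since his
proposition guarantees only about 29\%.  As a supplement we prove it for all
$\delta>0$.

\section{The Acceptance Rate of the Rejection Algorithm}
By rescaling we may take $\beta=\gamma=1$.  Integrating (\ref{dens}) over $y$
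gives the unnormalized marginal density
$$f_X(x)=e^{-x}(1+\delta x)^{-1},\quad x>0,$$
which is decreasing.  Given $X$, the variable $Y$ is exponential with rate
$1+\delta X$.  Yu's envelope is $(1+\delta x)^{-1}$ to the left of $c$ and
$e^{-x}(1+\delta c)^{-1}$ from $c$ onward, so it dominates $f_X$.  In terms of
the target it reads
\begin{equation}
g(x)=\begin{cases} e^{x}f_X(x), & 0<x<c,\\
                   e^{c-x}f_X(c), & x\geq c.\end{cases}
\label{env}
\end{equation}
Each piece can be sampled by inversion.

\medskip
\noindent
{\bf Algorithm B} (Yu, 2009).
\begin{description}
\item[Step 1.] Generate $X$ with density proportional to $g$, and an independent
$U$ uniform on $(0,1)$.  Repeat until $U\leq f_X(X)/g(X)$.
\item[Step 2.] Generate $Y$ from the exponential distribution with rate
$1+\delta X$, and return $(X,Y)$.
\end{description}

A trial in Step 1 succeeds with probability
$$R_B(\delta;\,c)=\int_0^\infty f_X(x)\,dx\bigg/\int_0^\infty g(x)\,dx.$$

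\begin{proposition}[Yu, 2009]
\label{main}
For all $\delta>0$ and $c>0$,
$$R_B(\delta;\,c)\geq (e^c+c^{-1})^{-1}.$$
\end{proposition}

{\it Proof.} By (\ref{env}), and because $e^x\leq e^c$ and $f_X(c)\leq f_X(x)$
for $0<x<c$,
$$\int_0^\infty g(x)\,dx=\int_0^c e^x f_X(x)\,dx+f_X(c)
\leq (e^c+c^{-1})\int_0^c f_X(x)\,dx.$$
The last integral is at most $\int_0^\infty f_X(x)\,dx$. \qed

\medskip
Thus $e^c$ accounts for the left piece of the envelope and $c^{-1}$ for its
tail.  The form of $(1+\delta x)^{-1}$ plays no part, which explains why the
bound is free of $\delta$.  The same proof applies to the envelope (\ref{env})
for any target $f_X(x)=e^{-x}h(x)$ with $h$ positive and nonincreasing on
$[0,\infty)$.

The rest of this section concerns the 70\% figure and is not needed for
Proposition~\ref{main}.  Here we do use the form of the target.  We bound an
exponential integral by comparing derivatives, a standard device; see Semmler
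et al.\ (2024, Lemma 1 and Appendix C) for a related bound obtained this way.

\begin{proposition}
\label{seventy}
For all $\delta>0$ and $c>0$ we have $R_B(\delta;\,c)\geq 1/M(c)$, where
$$M(c)=1+\frac{c^2}{4(1-e^{-c})}+\frac{e^{-c}}{4c}.$$
In particular, $R_B(\delta;\,0.7)>0.7$ for all $\delta>0$.
\end{proposition}

{\it Proof.} Write $q=e^{-c}$, and for $t>0$ put
$$G(t)=\log\Big(1+\frac ct\Big)+\frac{q}{t+c},\qquad u=\frac{t}{t+c}.$$
The Cauchy--Schwarz inequality gives the classical estimate
$$t\log\Big(1+\frac ct\Big)=t\int_0^c\frac{dx}{t+x}
\leq t\left(c\int_0^c\frac{dx}{(t+x)^2}\right)^{1/2}=c\sqrt u.$$
Since $G'(t)=(t+c)^{-1}-t^{-1}-q(t+c)^{-2}$ and $t(t+c)^{-2}=u(1-u)/c$,
it follows that
$$t\,[G(t)-G'(t)]\leq 1+\big[c\sqrt u-(1-q)u\big]+\frac qc\,u(1-u)\leq M(c).$$
In the last step, the bracket is a quadratic in $\sqrt u$ that never exceeds
$c^2/[4(1-q)]$, and $u(1-u)\leq 1/4$.

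Now let $a=1/\delta$.  Integrating the two pieces of $g$ gives
$\int_0^\infty g(x)\,dx=aG(a)$.  As $e^{-x}G(a+x)\to 0$ when $x\to\infty$, the
fundamental theorem of calculus yields
\begin{align*}
aG(a)&=a\int_0^\infty e^{-x}\,[G(a+x)-G'(a+x)]\,dx\\
     &\leq M(c)\int_0^\infty \frac{a\,e^{-x}}{a+x}\,dx
      =M(c)\int_0^\infty f_X(x)\,dx,
\end{align*}
which is the first claim.  For $c=0.7$ we have $e^c>1+c+c^2/2+c^3/6>2$, so
$q<1/2$ and
$$M(0.7)<1+\frac{49}{200}+\frac{5}{28}=\frac{1993}{1400}<\frac{10}{7}.$$
This gives the second claim. \qed

\medskip
Table 1 sets both bounds beside the smallest rates tabulated by Yu (2009).

\begin{table}[ht]
\caption{Lower bounds on $R_B(\delta;\,c)$ valid for all $\delta>0$ (rounded
down), and the smallest rate for each $c$ in Table 1 of Yu (2009).}
\begin{center}
\begin{tabular}{l|ccc}
\hline
$c$ & Proposition \ref{main} & Proposition \ref{seventy}
    & Smallest tabulated rate\\
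\hline
$0.5$ & .274 & .683 & .704\\
$0.7$ & .290 & .703 & .716\\
$1$   & .268 & .672 & .680\\
\hline
\end{tabular}
\end{center}
\end{table}

For $\delta<1$ Yu prefers the plain exponential envelope ($c=0$) on grounds of
simplicity and numerical stability; neither proposition covers that choice.
With his choice $c=0.7$, Algorithm B needs fewer than $10/7$ trials per variate
on average, for every $\delta>0$.

\end{document}
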